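# Signal Supply in Stable Random Neural Networks and Boolean Formula Size

Claude

*Autonomous unpublished manuscript*

A neuron of Gelenbe's random network never emits more signals than it receives. We ask how many input signals a network must be supplied with, per output signal, to compute a given Boolean function in steady state. For stable networks with a fixed output margin, we show that the least supply is polynomially related to the formula size of the function, whatever the number of neurons and whatever feedback they use. Stable networks with polynomial supply therefore compute exactly nonuniform NC¹. Saturated neurons can give a superpolynomial saving on partially defined functions. With or without saturation, XOR and majority on $m$ bits need a supply of order at least $m^2$. With saturation, majority attains this bound.

## 1 Introduction

Take a random network in the sense of Gelenbe (1989). When its potential is positive, neuron $i$ fires at rate $r(i)>0$. Each signal it emits goes to neuron $j$ as a positive or a negative signal with probabilities $p^+(i,j)$ and $p^-(i,j)$, and leaves with probability $d(i)$. Positive and negative signals arrive from outside at rates $\Lambda(i)$ and $\lambda(i)$. Let $q_i$ be the steady-state firing probability and $y_i=r(i)q_i$ the emission rate. The flow equations, saturation included, are

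$$y_i=h_{r(i)}(\lambda^+(i),\lambda^-(i)),\qquad h_r(A,B)=\min\Big\{r,\frac{rA}{r+B}\Big\}\tag{1.1}$$

$$\lambda^+(i)=\Lambda(i)+\sum_j y_jp^+(j,i),\qquad \lambda^-(i)=\lambda(i)+\sum_j y_jp^-(j,i)\tag{1.2}$$

The network receives an input $x$ from a set $\Omega\subseteq\{0,1\}^m$. Each $\Lambda(i)$ and $\lambda(i)$ is a nonnegative linear combination of the constant 1 and the literals $x_l$ and $1-x_l$. The answer is read at an output neuron $o$ with $d(o)=1$. We use three definitions.

- The network *computes* $f:\Omega\to\{0,1\}$ *with margin* $\gamma\in(0,1]$ if $q_o(x)-q_o(x')\ge\gamma$ whenever $f(x)=1$ and $f(x')=0$.
- It is *stable* if $\lambda^+(i)<r(i)+\lambda^-(i)$ for all $i$ and all $x\in\Omega$. This is the hypothesis of the product form theorem.
- Let $s_l(i)$ be the sum of the coefficients of $x_l$ and $1-x_l$ in $\Lambda(i)$ and $\lambda(i)$. The *supply* is $S=\sum_{i,l}s_l(i)/r(o)$. Constant arrivals, such as those representing thresholds, are not charged.

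In his analogy with formal networks, Gelenbe leaves the input rate and the output firing rate free, to be tuned until the output behaves as desired. His two-bit XOR network has $\Lambda>2$ and $r(o)=0.1$, so its supply exceeds 40. We ask how large this ratio must be for a general function.

Bipolar and clamped variants of the model are universal approximators (Gelenbe *et al.* 1999), but we know of no earlier lower bound on the signal rates that a computation needs. The computational power of other analog and spiking networks has been studied (Siegelmann and Sontag 1994; Maass 1996), also under limits on the number of spikes (Uchizawa *et al.* 2006; Kwisthout and Donselaar 2020). In those models one spike reaches all the successors of a neuron, so information is copied for free.

The closest result is that of Aharonov *et al.* (1996), who show that noisy reversible circuits of polynomial size compute exactly NC¹. There every wire loses information at every step, which bounds the depth. Here information can travel without loss along excitatory paths of any length, and neither the fan-in nor the number of neurons is bounded. A different argument is needed.

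## 2 The Main Properties of the Supply

A *formula* is a binary tree of AND and OR gates with literals or constants at its leaves. Its size $|F|$ is the number of literal leaves, and negation preserves size. We write $L(f)$ for the least size of a formula for $f$. Nonuniform NC¹ is the class of sequences of functions with polynomial formula size. We use two classical facts:

- every $f$ has a formula of depth $O(\log(2+L(f)))$ (Spira 1971);
- the function "at least $k$ of $N$ bits are 1" has formula size $N^{O(1)}$ (Valiant 1984).

Throughout, $c,c',\ldots$ denote positive absolute constants.

Equations 1.1 and 1.2 have a solution by Brouwer's theorem (compare Gelenbe and Schassberger 1992). When analyzing a network we choose the time unit so that $r(o)=1$, and we delete the neurons from which $o$ cannot be reached. The matrix $P=p^++p^-$ then satisfies $P^t\to0$. The $(i,o)$ entry of $(I-P)^{-1}$ is at most 1, since a walk governed by $P$ visits $o$ at most once. Define the row vectors

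$$s=\sum_l s_l,\qquad \pi=s(I-P)^{-1},\qquad\text{so that}\qquad \pi=s+\pi P,\quad \pi_o\le S\tag{2.1}$$

The function $h_r$ is 1-Lipschitz in each argument. Subtracting the equations for two inputs therefore gives, coordinatewise,

$$|y(x)-y(x')|\le\sum_{l:\,x_l\ne x'_l}s_l(I-P)^{-1}\le\pi\tag{2.2}$$

Taking $x=x'$ shows that $q_o(x)$ is well defined.

**Theorem 1.** *Let a network of any size, feedforward or not, be stable on $\Omega$ and have supply $S$. For $0<\varepsilon<1$ there is a random formula $F$, always of size at most $((2+S)/\varepsilon)^c$, such that*

$$|\mathrm{Prob}[F(x)=1]-q_o(x)|\le\varepsilon\qquad\text{for all }x\in\Omega$$

Appendix A contains the proof.

**Corollary 1.1.** *If a network stable on $\{0,1\}^m$ computes $f$ with supply $S$ and margin $\gamma$, then $L(f)\le((2+S)/\gamma)^{c'}$.*

**Proof.** If $f$ depends on $x_l$, then $\sum_is_l(i)\ge\gamma$ by 2.2. Hence $f$ depends on at most $S/\gamma$ variables, and we set the others to 0. Theorem 1 with $\varepsilon=\gamma/4$ gives a random formula whose acceptance probabilities on true and false inputs are separated by $\gamma/2$.

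Draw $N=O((1+S)/\gamma^3)$ independent copies. By Hoeffding's inequality and a union bound, there is an outcome in which the fraction of accepting copies is within $\gamma/5$ of its mean on each of the at most $2^{S/\gamma}$ inputs. A threshold of these $N$ formulas computes $f$. QED

**2.1 Feedforward Networks Built from Formulas.** The converse requires neither feedback nor complemented inputs.

**Theorem 2.** *Every $f:\{0,1\}^m\to\{0,1\}$ is computed with margin $1/2$ by a stable feedforward network with $r(o)=1$ whose supply, total constant arrival rate and number of neurons are at most $(2+L(f))^{c''}$.*

**Proof.** By Spira's theorem, write $f$ as a tree of binary NOR gates of depth $D=O(\log(2+L(f)))$, with variables or constants at the leaves. All neurons belonging to a node at depth $j$ have firing rate $\rho=96^j$.

A leaf with value $v$ is one neuron with $\Lambda=0.9\rho v$. A gate consists of two neurons $g'$ and $g$, and is represented by $g$. Neuron $g'$ has $\Lambda=0.9\rho$ and sends all its signals to $g$ as positive signals. The neuron representing each child sends half its signals to $g'$ and half to $g$, as negative signals. If the children fire with probabilities $q_1$ and $q_2$, then

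$$q_{g'}=\frac{0.9}{1+48(q_1+q_2)},\qquad q_g=\frac{0.9}{[1+48(q_1+q_2)]^2}$$

No firing probability exceeds 0.9, so the network is stable. By induction, true nodes have $q\ge2/3$ and false nodes have $q\le10^{-3}$, because $0.9/1.096^2>2/3$ and $0.9/33^2<10^{-3}$. There are at most $2^{D+2}$ neurons, and the external rates sum to at most $2\cdot192^D$. QED

**Corollary 2.1.** *A sequence $f_m:\{0,1\}^m\to\{0,1\}$ is computed by stable networks with polynomial supply and inverse polynomial margin if and only if it belongs to nonuniform NC¹.*

**2.2 What Saturated Neurons Can Save.** The stability hypothesis cannot be removed from Theorem 1.

**Theorem 3.** *For every sufficiently large $T=2^k$ there are a set $\Omega$ of inputs on $4^T+kT$ variables and a function $f:\Omega\to\{0,1\}$ with the following properties.*

*(a) A feedforward network with saturated neurons and no negative signals computes $f$ with supply at most $T+1$ and margin $T^{-2}$.*

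*(b) Every network stable on $\Omega$ that computes $f$ with supply $S$ and margin $\gamma$ has $(2+S)/\gamma\ge T^{c'''\log T}$.*

**Proof.** Take the complete 4-ary tree of height $T$, with a variable $x_v$ at each leaf $v$. A set of heights $J=\{t_1<\dots<t_k\}\subseteq\{1,\ldots,T\}$ is encoded by further variables $z_{t,j}=\mathbf 1[t=t_j]$. A *$J$-labeling* gives each node a bit $b(v)$ subject to two rules:

- at a height outside $J$, all four children of $v$ have the label $b(v)$;
- at a height in $J$, the children have labels of the form $a,a',1-a,1-a'$, and $b(v)=\mathbf 1[a=a']$.

An input in $\Omega$ consists of the code of some $J$ and the leaf labels of a $J$-labeling. We set $f=1-b(\text{root})$.

(a) A leaf is an external source of rate $1-x_v$. A node at height $t\ge1$ consists of two neurons, each of firing rate $2\cdot4^{t-1}$. One receives all the signals of the first two children, and the other those of the last two. Each also receives external positive signals at rate $4^{t-1}\sum_j4^{1-j}z_{t,j}$.

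We claim that a node at height $t$ emits at total rate $4^t(1-4^{-j}b(v))$, where $j=|J\cap[1,t]|$. This is true at the leaves. If $t\notin J$, no neuron receives more than its firing rate, and the four flows add. If $t=t_j$, the first neuron receives

$$4^{t-1}[2+4^{1-j}(1-a-a')]$$

and so emits $4^{t-1}[2-4^{1-j}aa']$. The second emits $4^{t-1}[2-4^{1-j}(1-a)(1-a')]$. Their sum is as claimed.

Let the root feed an output neuron of rate $4^T$. Then $q_o=1-4^{-k}b(\text{root})$, so the margin is $T^{-2}$. The leaves contribute 1 to the supply, and each height contributes at most $2/3$.

(b) Fix a formula $F$. We define when a set $I\subseteq\{1,\ldots,t\}$ is *exposed* at a node of height $t$.

- At a leaf $v$, the empty set is exposed if $x_v$ occurs in $F$.
- If $t\ge 1$ and $t\notin I$, then $I$ is exposed if it is exposed at one or more children.
- If $t\in I$, then $I$ is exposed if $I\setminus\{t\}$ is exposed at two or more children.

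A set exposed at $u$ children produces $\min(u,2)\le u$ exposed sets at the parent. Hence at most $|F|$ sets are exposed at the root. This is the counting argument for shattered sets of Pajor (1985).

Given $J$ and the root label, generate a labeling from the top down, choosing each $a$ uniformly and independently. If $J\cap[1,t]$ is not exposed at a node $v$ of height $t$, then the joint law of the leaves below $v$ that occur in $F$ does not depend on $b(v)$. This follows by induction, since the subtrees are independent given the children's labels. For $t\notin J$, no child's label matters. For $t\in J$, at most one matters, and it is uniform whatever $b(v)$ is.

Now choose $J$ uniformly. Changing the root label changes the probability that $F$ accepts by at most $|F|/\binom Tk$. Averaging over the random formula of Theorem 1, with $\varepsilon=\gamma/4$, gives

$$\frac\gamma2\binom Tk\le\Big(\frac{4(2+S)}\gamma\Big)^c$$

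Since $\binom Tk\ge(T/k)^k$, the result follows. QED

## 3 Consequences for the Analogy with Formal Networks

Feedforward formal networks with step activation and polynomially many neurons compute the class P/poly of functions with polynomial size circuits. By Corollary 2.1, they all have stable random analogs with polynomial supply and fixed margin if and only if P/poly equals nonuniform NC¹. This holds for any rule of translation, including rules that add neurons or feedback.

There is also an unconditional consequence. By counting, almost all functions of $m$ bits have formula size exponential in $m$. At a fixed margin, they therefore need an exponential supply in every stable network.

**3.1 An Example: XOR and Majority on $m$ Bits.** Inequality 2.2 gives only $S\ge\gamma m$ for these functions. We obtain a quadratic bound by showing that the formula size method of Khrapchenko (1971), in a weighted form close to that of Laplante *et al.* (2006), passes through a random neuron without loss.

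**Theorem 4.** *In any network, saturated or not, computing the XOR of $m$ bits with margin $\gamma$ requires $S\ge\gamma^2m^2$. For odd $m$, majority requires $S\ge\gamma^2(m+1)^2/4$. For odd $m\ge5$, a feedforward network with saturated neurons computes majority with margin $1/2$ and $S\le2m^2$.*

**Proof.** Say that a function $Z\ge0$ on the cube has *weight* $w>0$ if there are nonnegative vectors $a_x,b_x\in\mathbb R^m$ with $\|a_x\|_1\le Z(x)$ and $\|b_x\|_1\le w$ such that

$$Z(x)-Z(x')\le\sqrt{a_x(l)\,b_{x'}(l)}\tag{3.1}$$

whenever $x$ and $x'$ differ exactly in bit $l$. Let $N(Z)$ be the infimum of the weights. Constants have $N=0$ and literals have $N\le1$. The functional $N$ is homogeneous, and it is subadditive by the Cauchy–Schwarz inequality. We claim that

$$N(h_r(A,B))\le N(A)+N(B)\tag{3.2}$$

Let $(a,b)$ witness weight $w_1$ for $A$, and let $(a',b')$ witness weight $w_2$ for $B$. Put

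$$w=w_1+w_2,\qquad\theta=\frac{w_1}w,\qquad\sigma=\frac r{\max(A,r+B)},\qquad\nu=\frac r{r+B}$$

Then $\sigma\le\nu$ and $y=h_r(A,B)=\sigma A$. Define

$$a^*_x=\theta\sigma(x)a_x+\frac{y(x)}w\,b'_x,\qquad b^*_x=\frac{\nu(x)}\theta\,b_x+\frac w{r+B(x)}\,a'_x$$

Their norms are at most $y(x)$ and $w$. By Cauchy–Schwarz, $\sqrt{a^*_x(l)b^*_{x'}(l)}$ is at least

$$\sqrt{\sigma(x)\nu(x')}\,[A(x)-A(x')]_++\sqrt{\frac{y(x)}{r+B(x')}}\,[B(x')-B(x)]_+\tag{3.3}$$

We may assume $y(x)>y(x')$. Then $y(x')<r$, so $y(x')=\nu(x')A(x')$. If $\sigma(x)\le\nu(x')$, then $y(x)-y(x')\le\sigma(x)[A(x)-A(x')]$, which is at most 3.3. Otherwise write

$$y(x)-y(x')=\nu(x')[A(x)-A(x')]+y(x)\Big[1-\frac{\nu(x')}{\sigma(x)}\Big]$$

Since $\sigma(x)\le\nu(x)$, the last term is at most $y(x)[B(x')-B(x)]/(r+B(x'))$. Since $y(x)\le r$, the total is again at most 3.3. This proves 3.2.

Iterate equations 1.1 and 1.2 starting from $y^0=0$. By 3.2 and 2.1, the iterates satisfy $N(y_i^t)\le\pi_i$. They converge, since $|y^t-y|\le yP^t$, and they have $y_o^t\le1$. Let $X$ be a set of true inputs, $X'$ a set of false inputs, and $E$ the set of pairs in $X\times X'$ at Hamming distance 1. Summing 3.1 for $y_o^t$ over $E$, applying Cauchy–Schwarz and passing to the limit gives

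$$\gamma|E|\le\sqrt{|X|\,|X'|\,S}$$

For XOR take all the inputs, and for majority take the two middle layers. This proves the lower bounds.

For the construction, start from the external flows $\sum_lx_l$ and $\sum_l(1-x_l)$. The larger is at least $H_0=(m+1)/2$ and the smaller is at most $\ell_0=(m-1)/2$. Use $T$ layers of two neurons, one for each flow. Each flow sends a fraction $1-\eta$ to its own neuron in the next layer as positive signals, and a fraction $\eta<1/2$ to the other neuron as negative signals. Layer $t$ has firing rate $H_t$, where

$$H_{t+1}=(1-\eta)H_t-\eta\ell_t,\qquad \ell_{t+1}=\frac{(1-\eta)\ell_tH_{t+1}}{H_t-\eta\ell_t}$$

The function $h_r$ increases with $A$ and decreases with $B$. By induction, the winning neuron of layer $t$ is saturated and emits $H_t$, while the other emits at most $\ell_t$.

The ratio $\omega_t=\ell_t/(H_t-\ell_t)$ satisfies $\omega_{t+1}=(1-\eta)\omega_t$ and $\omega_0=(m-1)/2$. Choose $\eta$ so that $(1-\eta)^T=1/\omega_0$. Then $\ell_T=H_T/2$, so the last neuron of the first flow computes majority with margin $1/2$. As $T\to\infty$ we have $(1-2\eta)^T\to\omega_0^{-2}$. For large $T$, therefore, $H_T\ge(1-2\eta)^TH_0\ge H_0/(2\omega_0^2)$. The supply is $2m/H_T\le8\omega_0^2\le2m^2$. QED

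## 4 Conclusions

For stable random networks with a fixed margin, the least ratio of input rate to output rate needed for a Boolean function is its formula size, up to a polynomial. Extra neurons, feedback and unlimited constant arrivals can save only a polynomial amount. Saturation can save more, at least on partially defined functions.

The exponent that our proof gives in Theorem 1 is large, and we have not tried to reduce it. We do not know whether saturation gives a superpolynomial saving for a function defined on the whole cube, nor the exact order of the supply for XOR. All our results concern the steady state, not the time needed to reach it.

## Appendix A Proof of Theorem 1

We attach a formula cost to every flow and replace each neuron by an approximate one. Excitation will pass on both cost and error with factor 1. Inhibition will multiply the cost by at most a constant and the error by at most $19/20$. Logarithmically many rounds of inhibition then give a small error at polynomial cost.

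**A.1 The Cost of a Flow.** A *flow* is a function $Z:\Omega\to[0,\infty)$. A *representation* of it is a finite or countable sum $Z=\sum_jt_jF_j$, where the $F_j$ are formulas, $t_j\ge0$ and $\sum_j t_j<\infty$. Its *rate*, *mass* and *cost* are, respectively,

$$\sum_jt_j,\qquad\sum_jt_j|F_j|,\qquad\sum_jt_j\sqrt{|F_j|}$$

Let $\Phi(Z)$ be the least cost. There are finitely many Boolean functions on $\Omega$, so we may collect terms, keeping one smallest formula for each nonzero function. Thus the minimum is attained by a finite representation, and $\Phi$ is homogeneous and countably subadditive.

A *coin* for $Z$ is a random formula that accepts each $x$ with probability $Z(x)$. It is a representation of rate 1, and its mass is its mean size. The first lemma is a formula version of the Poisson race used in Bernoulli factories (Huber 2015).

**Lemma 1.** *Given representations of $U$ and $V$, there is a coin for $U/(1+U+V)$ whose mass and cost are at most the sums of their masses and of their costs.*

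**Proof.** For each term $tF$, run an independent Poisson process of rate $t$. Stop them all at an independent exponential time of mean 1, and list the formulas in order of arrival. Accept $x$ if the first listed formula that is true at $x$ exists and comes from $U$. This has the required probability.

To write the rule as a formula, start with $R=0$ and read the list backward. Replace $R$ by $F\vee R$ for a term of $U$, and by $\neg F\wedge R$ for a term of $V$. Sizes add, each term $tF$ occurs $t$ times on average, and the square root is subadditive. QED

Call $Y$ an *$M$-truncation* of $Z$ if $\min(Z,M)\le Y\le Z$. A sum of $M$-truncations is an $M$-truncation of the sum.

The next lemma is a variant of the linear Bernoulli factory (Keane and O'Brien 1994). It uses AND/OR amplification (Valiant 1984), steered by the martingale of erasure channel polarization (Arıkan 2009).

**Lemma 2.** *If $Z$ has a representation of mass $W$, then for each $M>0$ it has an $M$-truncation $Y$ with $\Phi(Y)\le9\sqrt{MW}$.*

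**Proof.** Let $T$ be the rate. If $T\le M$, take $Y=Z$ and use Cauchy–Schwarz. Otherwise put $\delta=M/T$.

Define random increasing maps $g_n$ of $[0,1]$ by $g_0(z)=z$ and $g_{n+1}=2g_n-g_n^2$ or $g_n^2$, according to independent fair tosses. For each $z$, $g_n(z)$ is a bounded martingale. Its increments have modulus $g_n(1-g_n)$, so its limit is 0 or 1. Let $\tau$ be the first $n$ with $g_n(\delta)>1/32$, and set

$$g(z)=E[g_\tau(z);\,\tau<\infty]$$

The function $g$ is nondecreasing, and optional stopping gives $g(z)\le z$. Equality holds for $z\le\delta$, because then $g_n(z)\to0$ on $\{\tau=\infty\}$. Hence $Y=Tg(Z/T)$ is an $M$-truncation of $Z$.

The flow $Z/T$ has a coin of mass $W/T$. The two maps correspond to the OR and the AND of two independent copies of a coin. Given the tosses, $g_n(Z/T)$ therefore has a coin of mass $2^nW/T$. It follows that

$$\Phi(Y)\le\sqrt{TW}\;E[2^{\tau/2};\,\tau<\infty]\tag{A.1}$$

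Let $u(z)=\sqrt z-2z$ for $z\le1/16$, and $u(z)=1/8$ otherwise. This function is nondecreasing, $0\le u(z)\le\sqrt z$, and $u(1/32)>1/9$. For $z\le1/32$,

$$u(2z-z^2)+u(z^2)\le\sqrt{2z}-3z\le\sqrt2\,u(z)$$

Thus $2^{n/2}u(g_n(\delta))$, stopped at $\tau$, is a nonnegative supermartingale. The expectation in A.1 is consequently at most $9\sqrt\delta$. QED

**A.2 The Cost of a Neuron.** The essential point of the next lemma is that $\Phi(A)$ has coefficient exactly 1. Any larger constant would compound along excitatory paths.

**Lemma 3.** *For any flows $A,B$ and any $r>0$, the flow $rA/(r+B)$ has an $r$-truncation $Y$ with*

$$\Phi(Y)\le\Phi(A)+K\Phi(B),\qquad K=7000$$

**Proof.** By homogeneity take $r=1$.

*Step 1.* Let $G$ be a formula, and let $V$ be a flow with a representation whose mass plus $|G|$ is at most $\mu$. Put $\sigma=G/(1+V)$. We show that $A\sigma$ has a 2-truncation of cost at most

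$$\Phi(A)+3500\sqrt\mu\tag{A.2}$$

If $\mu=0$, then $\sigma\le 1$ is constant and $A\sigma$ itself will do. Otherwise split an optimal representation of $A$ as $A_0+A_1+\cdots$. Here $A_0$ contains the formulas of size at most $\mu$, and $A_j$ those with $4^{j-1}\mu<|F|\le4^j\mu$. Let $T_j$ and $C_j$ be the rate and cost of $A_j$. We truncate each $A_j\sigma$ separately.

Suppose $j\ge1$. By Lemma 1 and a negation, $\sigma$ has a coin of mass at most $\mu$. Take its AND with each formula of $A_j$. This represents $A_j\sigma$ with mass at most $\frac54\,4^j\mu T_j$. Since $\sqrt{|F|+\mu}\le\sqrt{|F|}+2^{-j}\sqrt\mu$, the cost is at most $C_j+2^{-j}T_j\sqrt\mu$.

If $T_j\le900$, keep this representation. If $T_j>900$, Lemma 2 gives a 2-truncation of cost at most

$$15\cdot2^j\sqrt{\mu T_j}\le2^{j-1}T_j\sqrt\mu\le C_j$$

The total increase in cost over all $j\ge1$ is therefore at most $900\sqrt\mu$.

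Now take $j=0$. The mass of $A_0$ is at most $C_0\sqrt\mu$. By Lemma 1, the flow $\rho=GA_0/(1+A_0+V)$ has a coin of mass at most $w=C_0\sqrt\mu+\mu$. Moreover $A_0\sigma=\sum_{n\ge1}\rho^n$, and $\rho^n$ has a coin of mass at most $nw$.

Use Lemma 2 to take a $(2/3)^n$-truncation of each $\rho^n$. Their sum is a 2-truncation of $A_0\sigma$, because $\sum_{n\ge1}\min(\rho,2/3)^n=\min(A_0\sigma,2)$. Put $z=\sqrt{2/3}$. Cauchy–Schwarz gives $\sum_n\sqrt n\,z^n\le z(1-z)^{-3/2}<11$, so the cost of the sum is at most

$$100\sqrt w\le100\sqrt{C_0\sqrt\mu}+100\sqrt\mu\le C_0+2600\sqrt\mu$$

Adding the pieces proves A.2.

*Step 2.* Order an optimal representation of $B$ by decreasing size. Let $U$ be its initial part of rate 1, splitting a term if necessary, or all of it if its rate is smaller. Let $V$ be the rest, so that $B=U+V$ and $U\le1$.

Every formula $F$ in $V$ has $\sqrt{|F|}$ at most the cost of $U$, hence at most $\Phi(B)$. The mass of $V$ is therefore at most $\Phi(B)^2$. Negating the coin of Lemma 1 gives a random formula $G$ with

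$$E[G]=\frac{1+V}{1+B}\ge\frac12,\qquad E\sqrt{|G|}\le\Phi(B)$$

For each value of $G$, Step 1 with $\mu=|G|+\Phi(B)^2$ gives a 2-truncation $Y_G$ of $AG/(1+V)$. Put $Y=E[Y_G]$. Then $\Phi(Y)\le\Phi(A)+7000\,\Phi(B)$, and

$$\frac A{1+B}\ge Y\ge E[G]\,\min\Big(\frac A{1+V},2\Big)\ge\min\Big(\frac A{1+B},1\Big)$$

QED

**A.3 The Error of a Neuron.** We need a signal decay estimate, in the spirit of Evans and Schulman (1999), that remains valid when the approximate flows violate stability. For a true rate $y$ and an approximation $z$, put $D(0,0)=0$ and otherwise

$$D(y,z)=\begin{cases}(y-z)^{5/4}\,y^{-1/4},&z\le y\\[2pt] \frac34(z-y)^{5/4}\,z^{-1/4},&z\ge y\end{cases}$$

The function $\varphi(v)=D(1,v)$ is convex and continuously differentiable, with minimum 0 at $v=1$. Since $D(y,z)=y\varphi(z/y)$ for $y>0$ and $D$ is continuous, $D$ is homogeneous and subadditive. Also $D(y,z)\le|y-z|$. Let $\kappa=19/20$.

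**Lemma 4.** *Let $A,B,\tilde A,\tilde B\ge0$ be numbers with $A\le r+B$. Put $y=rA/(r+B)$ and $Z=r\tilde A/(r+\tilde B)$. If $\min(Z,r)\le Y\le Z$, then*

$$D(y,Y)\le D(A,\tilde A)+\kappa D(B,\tilde B)$$

**Proof.** We first check that

$$bv\varphi'(v)-\varphi(v)\le\kappa\,\varphi(1-b)\qquad\text{for }v>0,\ b<1\tag{A.3}$$

The left side is nonpositive unless $b(v-1)>0$. For the remaining two cases we use

$$\tfrac54au^{1/4}-u^{5/4}\le a^{5/4}/\sqrt2\qquad(a,u\ge0)\tag{A.4}$$

which holds because the left side is largest at $u=a/4$.

If $v>1$ and $b>0$, put $u=1-1/v$. The left side of A.3 equals

$$\frac34\Big[\frac54bu^{1/4}-\frac{1-b}{1-u}u^{5/4}\Big]$$

The bracket is at most $\frac54b^{5/4}$. This is immediate if $u\le b$, and follows from A.4 if $u>b$. We obtain the bound $\frac{15}{16}\varphi(1-b)$.

If $v<1$ and $b=-a<0$, put $u=1-v$. The left side of A.3 equals

$$\tfrac54a(1-u)u^{1/4}-u^{5/4}\le(1+a)\Big[\frac54\,\frac a{1+a}\,u^{1/4}-u^{5/4}\Big]$$

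By A.4 this is at most $\frac4{3\sqrt2}\varphi(1+a)$. Both constants are less than $\kappa$, so A.3 holds.

Since $y\le r$, either $Y=Z$ or $y\le Y\le Z$. Hence $D(y,Y)\le D(y,Z)$. In bounding $D(y,Z)$ we may assume, by continuity, that $A,B,\tilde A,\tilde B$ are positive. Put $\beta=B/(r+B)$ and $b=1-\tilde B/B$, and for $0\le\xi\le\beta$ define

$$v(\xi)=\frac{\tilde A}{A(1-\xi b)},\qquad H(\xi)=(1-\xi)\,\varphi(v(\xi))$$

Then $AH(0)=D(A,\tilde A)$ and $AH(\beta)=D(y,Z)$. Differentiation gives

$$H'(\xi)=b'v\varphi'(v)-\varphi(v),\qquad b'=\frac{(1-\xi)b}{1-\xi b}$$

The number $b'$ lies between 0 and $b$, so A.3 yields $H'\le\kappa\varphi(1-b)$. Finally, $A\le r+B$ implies $\beta A\le B$. Therefore

$$D(y,Z)-D(A,\tilde A)\le\kappa\beta A\,\varphi(\tilde B/B)\le\kappa D(B,\tilde B)$$

QED

**A.4 The Whole Network.** Fix $x_0\in\Omega$. We define flows $Y_i^{t,k}$ for $t,k\ge0$, where $t$ counts iterations and $k$ counts rounds of inhibition. If $t=0$ or $k=0$, let $Y_i^{t,k}$ be the constant $y_i(x_0)$. Otherwise let it be the truncation given by Lemma 3 for $r=r(i)$ and the flows

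$$\tilde A=\Lambda(i)+\sum_jY_j^{t-1,k}p^+(j,i),\qquad\tilde B=\lambda(i)+\sum_jY_j^{t-1,k-1}p^-(j,i)$$

We claim that

$$\Phi(Y_i^{t,k})\le K^k\pi_i,\qquad D(y_i,Y_i^{t,k})\le\kappa^k\pi_i+(\pi P^t)_i\quad\text{on }\Omega\tag{A.5}$$

For $t=0$ or $k=0$, this follows from 2.2 and the fact that constants cost nothing. For the induction step, note that $\Phi(\Lambda(i))+\Phi(\lambda(i))\le s(i)$. Lemma 3 then bounds the cost by

$$Ks(i)+K^k(\pi P)_i\le K^k\pi_i$$

Stability allows us to apply Lemma 4 with $A=\lambda^+(i)$ and $B=\lambda^-(i)$. Together with the subadditivity of $D$, it bounds the error by $\kappa^k(\pi P)_i+(\pi P^t)_i$. Since $\pi P\le\pi$, A.5 follows.

Put $\delta=\varepsilon/7$. Take the least $k\ge0$ with $\kappa^kS\le\delta^{5/4}/4$, and then $t$ so large that $(\pi P^t)_o\le\delta^{5/4}/4$. The flow $Y=Y_o^{t,k}$ satisfies $D(q_o,Y)\le\delta^{5/4}/2$. Since $q_o\le1$, a deviation of $\delta$ or more would give $D\ge\frac34\,2^{-1/4}\delta^{5/4}$, which is larger. Hence

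$$|Y-q_o|\le\delta\ \text{ on }\Omega,\qquad\Phi(Y)\le K^kS\le((2+S)/\delta)^{O(1)}$$

It remains to turn $Y$ into a formula of bounded size. Lemma 1 gives a coin $R$ for $Y/(1+Y)$ with $E\sqrt{|R|}\le\Phi(Y)$. Replace $R$ by 0 whenever $|R|>(\Phi(Y)/\delta)^2$. By Markov's inequality, this changes each acceptance probability by at most $\delta$.

Take $N=\lceil\delta^{-2}\rceil$ independent copies, and let $\hat\rho(x)$ be the fraction that accept $x$. The function $\psi(z)=\min\{1,z/(1-z)\}$, with $\psi(1)=1$, is nondecreasing and 4-Lipschitz. It maps $Y/(1+Y)$ to $\min(1,Y)$. Thus

$$|E\,\psi(\hat\rho(x))-q_o(x)|\le\frac2{\sqrt N}+4\delta+\delta\le\varepsilon$$

Draw $u$ uniformly from $(0,1)$, and let $F$ accept when $\psi(\hat\rho)>u$. Its acceptance probability is $E\,\psi(\hat\rho(x))$. For each outcome, $F$ is a threshold of the $N$ copies, so its size is at most $N^{O(1)}(\Phi(Y)/\delta)^2\le((2+S)/\varepsilon)^c$. QED
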